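# Least-squares partitions of a convex region and robust ad-hoc network design: any demand, any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex region is to be divided among $n$ vehicles into convex sub-regions of equal demand, so that the communication network stays connected wherever each vehicle is in its sub-region. A constant-factor approximation of the smallest possible communication radius is known for uniform demand in the plane. We prove that for every convex body, in every dimension, and for every finite demand measure, an equal-demand partition that minimizes the *mean squared* distance to its centers is within a factor of 68 of the optimal radius. Its largest diameter is within a factor of 34 of optimal. Both bounds hold against non-convex competitors, and demand on a common boundary may be shared. It is enough that no relocation of a single center lowers the mean squared distance. For demand on finitely many points, this leads to a factor 72 approximation algorithm whose running time is polynomial, including in the dimension. We also prove a pointwise bound, which shows that least-squares partitions have fat sub-regions whenever the region is fat and the demand has a doubling density.

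## 1 Introduction

Consider $n\ge 2$ vehicles that share the work of serving a convex body $C\subset\mathbb R^d$. Vehicle $i$ moves freely within its own sub-region $R_i$, and two vehicles are linked when they are at distance at most $r$. Given positions $\mathbf x=(x_1,\dots,x_n)$, write $G_r(\mathbf x)$ for the resulting graph. Carlsson, Behroozi, and Li [6] define the *connectivity radius* of a partition as the least $r$ for which $G_r(\mathbf x)$ is connected for every $\mathbf x\in\prod_i R_i$. They give a factor 7.31 algorithm for minimizing it over convex, equal-area partitions of a planar region.

Equal area is a proxy for equal workload, and it is a poor one when demand is concentrated in towns, along roads, or at a list of addresses. We therefore describe demand by an arbitrary Borel measure $\mu$ on $C$, scaled so that $\mu(C)=n$.

An *allocation* is a list of probability measures $\mu_1,\dots,\mu_n$ whose sum is $\mu$. Borel sets $R_1,\dots,R_n$ with union $C$ form an *equitable cover* if some allocation satisfies $\mu_i(R_i)=1$ for all $i$. The cover is an *equitable convex partition* if its members are closed and convex and any two are weakly separated by a hyperplane. When $\mu$ has a density, such a partition has $\mu(R_i)=1$ for all $i$. In general, only demand on a common boundary can be shared. Our problem is

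$$
\begin{aligned}
\underset{R_1,\dots,R_n,\ r}{\text{minimize}}\quad & r \qquad s.t. && (*)\\
& G_r(\mathbf x)\text{ is connected for all }\mathbf x\in\textstyle\prod_{i=1}^n R_i,\\
& R_1,\dots,R_n\text{ is an equitable convex partition of } C.
\end{aligned}
$$

Any place where demand is sparse is an obstruction to a small radius. For $0<k\le n$, define

$$\rho_k=\min\{t\ge0:\ \mu(B(x,t))\ge k\ \text{ for every }x\in C\}.$$

No equitable cover has connectivity radius below $\rho_1$ (Theorem 1). We show that, up to an absolute constant, this is the only obstruction, and that the standard least-squares partition attains it.

- If the centers $s_1,\dots,s_n$ minimize the equal-demand least-squares cost, or merely cannot be improved by relocating one of them, then every sub-region lies within $17\rho_1$ of its center (Theorem 3). The optimal value of $(*)$ therefore lies between $\rho_1$ and $68\rho_1$. The same partition is within a factor of 70 of optimal for $k$-connectivity, for all $k$ at once.
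- When $\mu$ has finite support, $O(n\log n)$ relocations suffice to solve $(*)$ within a factor of 72 (Theorem 6).
- Under the hypothesis of Theorem 3, the sub-regions also adapt to the local demand (Theorem 8). They are fat if $C$ is fat and $\mu$ has a doubling density (Theorem 9).

The constants in Theorems 3, 6, and 8 do not depend on $C$, $\mu$, $n$, or $d$. For uniform demand in the plane, the constant 7.31 of [6] remains the smaller one.

### Related work

The algorithm of [6] builds on the recursive bisection of Aronov, Carmi, and Katz [1]. Its analysis uses the fact that a planar convex piece fills a fixed fraction of a suitable bounding box, which has no counterpart for general demand. Chambers et al. [7] study worst-case connectivity when the regions are given in advance. Pach and Tardos [13] cut a planar convex body into $2^j$ convex pieces of equal area while losing only a constant factor in fatness. Gigante and Leopardi [11] and Voinov [18] obtain partitions of Ahlfors regular spaces, with equal and prescribed measures respectively, whose diameters have the optimal order. Their pieces need not be convex, and their constants depend on the space and the measure.

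Aurenhammer, Hoffmann, and Aronov [3] showed that least-squares assignments with prescribed loads are given by power diagrams. Least-squares partitions are used for robot teams [14] and political districts [9, 10], and are studied as optimal empirical quantizers [15]. Their objective is an average, so it does not obviously exclude a long sub-region whose far end carries little or no demand. Without the load constraint, diameter bounds of the optimal order are known for regular densities [8, 12]. With it, and for densities bounded below, the $L^\infty$ transport estimate of Bouchitté, Jimenez, and Rajesh [5] yields diameters of order $n^{-2/(d(d+2))}$. In that setting Theorem 3 gives the optimal order $n^{-1/d}$.

We borrow two ideas. The first, from [5], is that monotonicity forces the points near a long assignment to have long assignments as well. The second is local search by single swaps with an improvement threshold, as in [2]. The new ingredient is an exchange that preserves every load exactly and uses the demand in only one ball. It involves no volume or packing estimate, which is why the dimension never enters.

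### Notational conventions

We write $\|\cdot\|$ for the Euclidean norm and $B(x,t)$ for the closed ball of radius $t$ about $x$. A convex body is a compact convex set with non-empty interior. In particular $\rho_1>0$. The *barycenter* of a non-zero finite measure is its mean. For $1\le k\le n-1$, the *$k$-connectivity radius* of a cover is the least $r$ such that every $G_r(\mathbf x)$ remains connected after any $k-1$ nodes are deleted. The case $k=1$ is the connectivity radius.

## 2 Imposing equal demand and convexity

We start with a lower bound that does not require convex sub-regions.

**Theorem 1.** *Every equitable cover has a member of diameter at least $\rho_1$. For $1\le k\le n-1$, its $k$-connectivity radius is at least $\rho_k$.*

*Proof.* Let $x\in C$, say $x\in R_i$. The ball $B(x,\operatorname{diam}R_i)$ contains $R_i$, so it has measure at least 1. This proves the first claim.

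Let $r$ be the $k$-connectivity radius. Set $x_i=x$, and for each $j\ne i$ choose $x_j\in R_j$ outside $B(x,r)$ whenever this is possible. Node $i$ must have at least $k$ neighbors. Hence $B(x,r)$ contains at least $k$ entire sub-regions, and $\mu(B(x,r))\ge k$. $\square$

For uniform planar demand, this bound implies both of the equal-area lower bounds in [6]: take $x$ to be a boundary point, or an endpoint of a diameter. In the other direction, it suffices to control diameters.

**Lemma 2.** *If all members of an equitable cover have diameter at most $D$, then its connectivity radius is at most $2D$, and its $k$-connectivity radius is at most $2D+2\rho_k$.*

*Proof.* Fix $\mathbf x$. If the balls $B(x_j,t)$, $j\in J$, cover $C$, then the subgraph of $G_{2t}(\mathbf x)$ on $J$ is connected, since otherwise $C$ would split into two disjoint non-empty closed sets. The first claim follows by taking all the nodes and $t=D$.

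Now delete $k-1$ nodes and let $y\in C$. The deleted vehicles account for at most $k-1$ of the demand in $B(y,\rho_k)$, so this ball meets some surviving $R_j$. Thus $\|y-x_j\|\le D+\rho_k$, and we may take $t=D+\rho_k$. $\square$

### 2.1 Least-squares partitions

For a configuration of centers $\mathbf s=(s_1,\dots,s_n)\in C^n$, let

$$E(\mathbf s)=\min\ \sum_{j=1}^n\int\|y-s_j\|^2\,d\mu_j(y),$$

where the minimum is over all allocations. We use the following form of Kantorovich duality (see [3], and [17, Theorem 5.10] for general measures). The minimum is attained, and there are weights $w_1,\dots,w_n\in\mathbb R$ such that every optimal allocation satisfies $\mu_j(P_j)=1$, where

$$P_j=\{y\in C:\ \|y-s_j\|^2-w_j\le\|y-s_l\|^2-w_l\ \text{ for all } l\}.$$

The *power cells* $P_j$ are compact and convex, and they cover $C$. Adding two of their defining inequalities gives the monotonicity property

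$$(y-x)\cdot(s_j-s_i)\ge0\qquad\text{for all }x\in P_i,\ y\in P_j. \tag{1}$$

Cells with distinct centers are separated by a hyperplane, and if all centers are distinct we set $R_j=P_j$. If $m$ centers coincide, then their weights agree, because their cells are non-empty, and so they share one cell. We cut that cell into $m$ parallel slabs at the quantiles of the first coordinate of their combined demand, so that each slab is allocated one unit. In either case we obtain an equitable convex partition with $R_j\subseteq P_j$, which we call a partition *induced* by $\mathbf s$. Our results hold for any choice of the weights.

Fix an optimal allocation, and let $c_j$ be the barycenter of $\mu_j$. For $p\in C$, define the *gain* of relocating center $i$ to $p$ as

$$\Delta_i(p)=E(\mathbf s)-E(s_1,\dots,s_{i-1},p,s_{i+1},\dots,s_n).$$

Moving $s_i$ to $c_i$ while keeping the allocation shows that

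$$\Delta_i(c_i)\ge\|c_i-s_i\|^2. \tag{2}$$

We call $\mathbf s$ *stable* if $\Delta_i(p)\le0$ for all $i$ and all $p\in C$. Since $E$ is continuous on $C^n$, it has a minimizer, and every minimizer is stable. By (2), a stable configuration has $s_i=c_i$ for all $i$.

The condition $s_i=c_i$, at which Lloyd-type iterations stop, is not sufficient for our purposes. Take uniform demand on the unit square and place the centers in the middles of $n$ equal vertical strips. The strips are the induced partition, and each center is a barycenter. However, one vehicle can stand on the bottom edge while the rest stand on the top edge. The connectivity radius is thus at least 1, although $\rho_1=O(n^{-1/2})$.

### 2.2 Analysis of stable configurations

Our main result is the following.

**Theorem 3.** *Let $C\subset\mathbb R^d$ be any convex body and $\mu$ any Borel measure on $C$ of total mass $n$. If $\mathbf s$ is stable, and in particular if it minimizes $E$, then*

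$$P_i\subseteq B(s_i,17\rho_1)\qquad\text{for every } i.$$

*Consequently, compared with all equitable covers, a partition induced by $\mathbf s$ minimizes the largest diameter within a factor of 34 and the connectivity radius within a factor of 68. For every $k\le n-1$, it minimizes the $k$-connectivity radius within a factor of 70.*

We need two lemmas, neither of which assumes stability. In the first, vehicle $i$ gives up its demand and takes one unit from a ball. Its former demand is then used to compensate the vehicles it took from.

**Lemma 4.** *Let $B=B(z,t)$ satisfy $\mu(B)\ge1$. Fix $i$, and let $J=\{j\ne i:\mu_j(B)>0\}$. Then some point $p$ in the support of $\mu$ satisfies*

$$\Delta_i(p)\ \ge\ \operatorname{dist}(s_i,B)^2-t^2+2\min_{j\in J,\ u\in B}\ (s_j-s_i)\cdot(c_i-u),$$

*where the last term is read as zero if $J$ is empty.*

*Proof.* Let $\nu_j$ be the restriction of $\mu_j$ to $B$, divided by $\mu(B)$. Then $\nu_j\le\mu_j$, and $\nu=\sum_j\nu_j$ is a probability measure on $B$. Let $m_j$ be the mass of $\nu_j$ and $y_j\in B$ its barycenter, with $y_j=z$ if $m_j=0$. Let $\bar y\in B$ be the barycenter of $\nu$. Since

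$$\int\|y-\bar y\|^2\,d\nu\le\int\|y-z\|^2\,d\nu\le t^2,$$

some $p$ in the support of $\nu$ satisfies $\|p-\bar y\|\le t$. We relocate $s_i$ to $p$.

If $J$ is empty, then $\nu=\mu_i$. Keeping the allocation lowers the cost by $\|\bar y-s_i\|^2-\|\bar y-p\|^2$, which proves the claim.

Otherwise $m_i<1$, and $\sigma=(\mu_i-\nu_i)/(1-m_i)$ is a probability measure with barycenter $q=(c_i-m_iy_i)/(1-m_i)$. Define

$$\mu_i'=\nu,\qquad \mu_j'=\mu_j-\nu_j+m_j\sigma\quad(j\ne i).$$

These are probability measures. Their sum is $\mu$ because $\sum_{j\ne i}m_j=1-m_i$, so they form an allocation.

Translate so that $s_i=0$. Expanding the squares shows that the cost of an allocation depends only on its barycenters:

$$\sum_j\int\|y-s_j\|^2\,d\mu_j=\int\|y\|^2\,d\mu+\sum_j\big(\|s_j\|^2-2\,s_j\cdot c_j\big).$$

In the last sum, the term with index $i$ changes from $0$ to $\|p\|^2-2p\cdot\bar y=\|p-\bar y\|^2-\|\bar y\|^2$. For $j\neq i$, the barycenter $c_j$ changes by $m_j(q-y_j)$. Therefore

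$$\Delta_i(p)\ \ge\ \|\bar y\|^2-\|p-\bar y\|^2+2\sum_{j\in J}m_j\,s_j\cdot(q-y_j).$$

Set $u_j=m_iy_i+(1-m_i)y_j$, which lies in $B$. Then $q-y_j=(c_i-u_j)/(1-m_i)$, and so

$$\sum_{j\in J}m_j\,s_j\cdot(q-y_j)=\sum_{j\in J}\frac{m_j}{1-m_i}\ s_j\cdot(c_i-u_j).$$

The right-hand side is a convex combination of terms that appear in the minimum. Since $\|\bar y\|\ge\operatorname{dist}(s_i,B)$ and $\|p-\bar y\|\le t$, the lemma follows. $\square$

We apply this to a ball centered on the segment from a point $x\in P_i$ to a distant center $s_i$. By (1), every center that serves the ball lies roughly level with $s_i$ or beyond it, as seen from $x$. This makes the last term in Lemma 4 almost non-negative.

**Lemma 5.** *Let $\theta,\delta>0$ and $H\ge1$ satisfy $\theta+\delta<1$ and*

$$g:=(1-\theta-\delta)^2-\delta^2-\frac{2\delta H}{\theta}>0.$$

*Let $x\in P_i$, let $\ell=\|x-s_i\|>0$, and let $B=B(x+\theta(s_i-x),\,\delta\ell)$. Suppose that $\mu(B)\ge1$, and that $\|y-s_j\|\le H\ell$ for all $j$ and all $y\in P_j\cap B$. Then some $p$ in the support of $\mu$ satisfies*

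$$\Delta_i(p)\ \ge\ g\ell^2-2H\ell\,\|c_i-s_i\|.$$

*Proof.* Translate and scale so that $x=0$ and $\ell=\|s_i\|=1$. Put $a=\delta/\theta$ and $b=1-\theta-\delta=\operatorname{dist}(s_i,B)$. Since $g>0$, we have $b^2>2aH$, and in particular $a<1\le H$.

Let $J$ be as in Lemma 4. Fix $j\in J$, choose $y\in P_j\cap B$, and put $h=s_j-s_i$. By (1) we have $y\cdot h\ge0$. Since $\|y-\theta s_i\|\le\delta$, this gives $s_i\cdot h\ge-a\|h\|$. Hence, for every $u\in B$,

$$h\cdot(s_i-u)=(1-\theta)\,h\cdot s_i-h\cdot(u-\theta s_i)\ \ge\ -\big((1-\theta)a+\delta\big)\|h\|=-a\|h\|. \tag{3}$$

Taking $u=y$ in (3), we obtain

$$H^2\ \ge\ \|s_j-y\|^2=\|h+(s_i-y)\|^2\ \ge\ \|h\|^2-2a\|h\|+b^2.$$

The function $t\mapsto t^2-2at+b^2$ is increasing for $t\ge a$, and it exceeds $H^2$ at $t=H$. Therefore $\|h\|\le H$. Using (3) again,

$$h\cdot(c_i-u)=h\cdot(s_i-u)+h\cdot(c_i-s_i)\ \ge\ -aH-H\|c_i-s_i\|\qquad\text{for all }u\in B.$$

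Lemma 4 now gives $\Delta_i(p)\ge b^2-\delta^2-2aH-2H\|c_i-s_i\|$, which is the claim. $\square$

*Proof of Theorem 3.* Let

$$L=\max_j\ \max_{y\in P_j}\|y-s_j\|, \tag{4}$$

and choose $i$ and $x\in P_i$ attaining this maximum. Suppose that $L>17\rho_1$. We apply Lemma 5 with $\ell=L$, $\theta=1/3$, $\delta=1/17$, and $H=1$, for which

$$g=\frac{961-9-918}{2601}>0.$$

The center of $B$ lies in $C$ by convexity, and its radius exceeds $\rho_1$, so $\mu(B)\ge1$. The hypothesis involving $H$ holds by the definition of $L$. Since $c_i=s_i$, the lemma provides a relocation with positive gain, contradicting stability.

Thus $L\le17\rho_1$, and every sub-region has diameter at most $34\rho_1$. By Lemma 2, the connectivity radius is at most $68\rho_1$, and the $k$-connectivity radius is at most $68\rho_1+2\rho_k\le70\rho_k$. Comparing these with Theorem 1 gives the stated factors. $\square$

## 3 An approximation algorithm for problem $(*)$

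Suppose now that $\mu$ is supported on points $y_1,\dots,y_N$. Evaluating $E(\mathbf s)$ is then an $n\times N$ transportation problem, and the weights $w_j$ come from an optimal dual solution. An exactly stable configuration is not needed, because Lemma 5 shows that an overly long sub-region always permits a *large* gain. Algorithm 1 makes only relocations of large gain.

> **Algorithm 1:** RelocationPartition$(C,\mu,n)$
>
> **Input:** A convex body $C\subset\mathbb R^d$ and points $y_1,\dots,y_N\in C$ with positive demands summing to $n$.
>
> **Output:** An equitable convex partition of $C$ into $n$ sub-regions.
>
> 1. Set $D^2=\max_{j,l}\|y_j-y_l\|^2$, and place all $n$ centers at $y_1$.
> 2. Compute $E(\mathbf s)$, an optimal allocation that is a vertex of the transportation polytope, and its barycenters $c_1,\dots,c_n$.
> 3. Set $\tau=10^{-4}\big(E(\mathbf s)/n+D^2/n^2\big)$.
> 4. Compute $\Delta_i(p)$ for each $i$ and each $p\in\{c_i,y_1,\dots,y_N\}$. **If** some $\Delta_i(p)>\tau$, **then** set $s_i=p$ for one such pair and go to step 2.
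> 5. **Return** a partition induced by $\mathbf s$.

The body $C$ plays no role in the computation. Each sub-region is returned as a list of at most $n+1$ half-spaces, to be intersected with $C$.

### 3.1 Analysis of Algorithm 1

**Theorem 6.** *For finitely supported demand, Algorithm 1 returns an equitable convex partition whose sub-regions have diameter at most $36\rho_1$. It solves $(*)$ within a factor of 72, and it minimizes every $k$-connectivity radius within a factor of 74. It makes $O(n\log n)$ relocations and solves $O(n^2N\log n)$ transportation problems. For rational data, its running time is polynomial in $n$ and the input length, with $d$ part of the input.*

*Proof.* We first bound the running time. If $D=0$, the algorithm stops at once. Otherwise consider $F=E(\mathbf s)+D^2/n$. Initially $F\le nD^2+D^2/n$, and $F$ never drops below $D^2/n$. Each relocation multiplies $F$ by less than $1-10^{-4}/n$, so there are at most $10^4\,n\ln(n^2+1)$ relocations.

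Each pass solves $O(nN)$ transportation problems, each in strongly polynomial time [16]. If the demands have common denominator $Q$, then every vertex of the transportation polytope has entries in $\frac1Q\mathbb Z$. Each center is a demand point or the barycenter of one vehicle's share in such a vertex. Hence the centers lie in $C$ and have polynomial encoding length throughout.

For the approximation factor, we first note that $D\le2n\rho_1$. Otherwise, $n+1$ equally spaced points on a segment of length $D$ in $C$ would be the centers of disjoint balls of radius $\rho_1$, whose total demand would exceed $n$.

Consider the final configuration. Let $L$, $i$, and $x$ be as in (4), and suppose that $L>18\rho_1$. Since $E(\mathbf s)\le nL^2$ and $D/n\le L/9$, we have

$$\tau\le10^{-4}\cdot\tfrac{82}{81}L^2\le(L/90)^2.$$

The stopping rule and (2) give $\|c_i-s_i\|\le L/90$. Apply Lemma 5 with $\ell=L$, $\theta=1/3$, $\delta=1/18$, and $H=1$, for which $g=(121-1-108)/324=1/27$. Its hypotheses hold as in the proof of Theorem 3. We obtain a demand point $p$ with

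$$\Delta_i(p)\ \ge\ \Big(\frac1{27}-\frac1{45}\Big)L^2=\frac{2L^2}{135}>\tau,$$

contradicting the stopping rule. Hence $L\le18\rho_1$, and the claims follow from Lemma 2 and Theorem 1. $\square$

### 3.2 Demand given by samples

For a continuous demand distribution, Algorithm 1 can be run on a sample. The loads are then balanced only approximately.

**Corollary 7.** *Suppose that $\mu$ has a density, and let $0<\varepsilon\le1$. Draw $N$ independent points from $\mu/n$, where $N$ is a suitable polynomial in $n$, $d$, and $1/\varepsilon$. Give each point demand $n/N$ and run Algorithm 1. With probability at least $0.99$, every sub-region satisfies*

$$|\mu(R_i)-1|\le\varepsilon\qquad\text{and}\qquad\operatorname{diam}R_i\le36\rho_{1+\varepsilon}\le108\rho_1.$$

*Proof.* Let $\hat\mu$ be the sampled demand. Balls, together with intersections of at most $n+1$ open or closed half-spaces, form a class whose VC dimension is polynomial in $n$ and $d$. By uniform convergence for such classes (see [4]), with the stated probability $\mu$ and $\hat\mu$ differ by at most $\varepsilon$ on every set in the class.

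The polyhedron defining $R_i$ has $\hat\mu$-measure at least 1, and its interior has $\hat\mu$-measure at most 1. Both sets have $\mu$-measure $\mu(R_i)$, which proves the first claim. Every ball of radius $\rho_{1+\varepsilon}$ centered in $C$ has $\hat\mu$-measure at least 1, so Theorem 6 gives $\operatorname{diam}R_i\le36\rho_{1+\varepsilon}$.

It remains to check that $\rho_2\le3\rho_1$. Let $x\in C$. If $C\subseteq B(x,2\rho_1)$, then this ball has demand $n\ge2$. Otherwise, for all small $t>0$, some point of $C$ is at distance $2\rho_1+t$ from $x$. Then $B(x,3\rho_1+t)$ contains two disjoint balls of demand at least 1, and we let $t\to0$. $\square$

## 4 A pointwise bound

The quantity $\rho_1$ is determined by the sparsest part of $C$, but one also wants small sub-regions where demand is heavy. Define the local scale

$$\rho(x)=\min\{t\ge0:\mu(B(x,t))\ge1\}.$$

This function is 1-Lipschitz, and its maximum over $C$ is $\rho_1$. In any equitable cover, a sub-region containing $x$ has diameter at least $\rho(x)$.

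There is no upper bound in terms of $\rho(x)$ alone. If $C=[0,1]$ has demand $3/2$ at $0$ and $1/2$ at $1$, then $\rho(0)=0$, and yet some sub-region contains both endpoints. It is enough, however, to account for the other points of $C$ with a discount for their distance.

**Theorem 8.** *Let $C$ and $\mu$ be as in Theorem 3, and let $\mathbf s$ be stable. Then for every $i$ and every $x\in P_i$,*

$$\|x-s_i\|\ \le\ \max_{y\in C}\ \big\{27\rho(y)-\|x-y\|\big\}.$$

*In particular, each $P_i$ is contained in $B(y,54\rho(y))$ for some $y\in C$.*

*Proof.* Denote the right-hand side by $f(x)$. The function $f$ is 1-Lipschitz and satisfies $f(x)\ge27\rho(x)$. Choose $i$ and $x\in P_i$ to maximize $\|x-s_i\|-f(x)$, and suppose that $\ell=\|x-s_i\|>f(x)$. We apply Lemma 5 with $\theta=1/4$, $\delta=5/108$, and $H=1+\theta+\delta=140/108$, for which

$$g=\frac{5776-25-5600}{11664}>0.$$

The center $z$ of $B$ lies in $C$ and satisfies

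$$\rho(z)\le\frac{f(z)}{27}\le\frac{f(x)+\ell/4}{27}\le\delta\ell,$$

so $\mu(B)\ge1$. If $y\in P_j\cap B$, then the choice of $i$ and $x$ gives

$$\|y-s_j\|\le\ell+f(y)-f(x)\le\ell+\|y-x\|\le H\ell.$$

Since $c_i=s_i$, the lemma contradicts stability. This proves the inequality.

For the last statement, fix $i$, let $x$ be a point of $P_i$ farthest from $s_i$, and let $y$ attain the maximum defining $f(x)$. Then $\|x-s_i\|+\|x-y\|\le27\rho(y)$. Every point of $P_i$ is therefore within $2\|x-s_i\|+\|x-y\|\le54\rho(y)$ of $y$. $\square$

### 4.1 Fat sub-regions

For a convex body $K$, let $\operatorname{width}(K)$ be the least width of a slab containing it, and let $\operatorname{fat}(K)=\operatorname{width}(K)/\operatorname{diam}K$. The measure $\mu$ is *$\Lambda$-doubling* if $\mu(B(x,2t))\le\Lambda\,\mu(B(x,t))$ for all $x\in C$ and $t>0$. Part (a) below is a version of the planar results of [1, 13] for every $n$ and $d$. Part (b) allows non-uniform demand.

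**Theorem 9.** *Let $\gamma=\operatorname{fat}(C)$, and let $R$ be a sub-region of a partition induced by a stable configuration.*

*(a) If $\mu$ is uniform on $C$, then $\operatorname{fat}(R)\ge\gamma/(2d\cdot54^d)$.*

*(b) If $\mu$ has a density and is $\Lambda$-doubling, then $\operatorname{fat}(R)$ is bounded below by a positive number that depends only on $\gamma$ and $\Lambda$.*

*Proof.* By Theorem 8, $R\subseteq B(y,54\rho(y))$ for some $y\in C$. Since $\mu$ has a density, $\mu(R)=\mu(B(y,\rho(y)))=1$. Shrinking $C$ toward a point $x\in C$ shows that

$$\operatorname{width}\big(C\cap B(x,t)\big)\ \ge\ \gamma\min\{t,\operatorname{diam}C\}. \tag{5}$$

Write $\omega=\operatorname{width}(R)$ and $D=\operatorname{diam}R$. Choose an affine function $\varphi$ with unit gradient such that $|\varphi|\le\omega/2$ on $R$.

(a) Let $K=C\cap B(y,54\rho(y))$, which contains $R$. Shrinking $K$ toward $y$ by a factor of 54 maps it into $C\cap B(y,\rho(y))$, so $\operatorname{vol}K\le54^d\operatorname{vol}R$.

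Let $\alpha$ be the largest $(d-1)$-dimensional volume of a section of $K$ by a level set of $\varphi$. Then $\operatorname{vol}R\le\alpha\omega$. The two cones joining that section to the points of $K$ where $\varphi$ is extreme show that $\operatorname{vol}K\ge\alpha\operatorname{width}(K)/d$. Hence $\omega\ge\operatorname{width}(K)/(d\cdot54^d)$. Since $D\le\min\{108\rho(y),\operatorname{diam}C\}$, inequality (5) gives $\operatorname{width}(K)\ge\gamma D/2$, and (a) follows.

(b) Let $U$ be the set of points within $2D$ of $R$. Then $U\subseteq B(y,270\rho(y))$, so $\mu(U)\le\Lambda^9$. Put $\kappa=\Lambda^{-\lceil\log_2(40/\gamma)\rceil}$. We claim that whenever $4\omega/\gamma\le t\le D$, the layer

$$U_t=\{u\in U:\ \gamma t/4\le|\varphi(u)|<2t\}$$

has measure at least $\kappa$.

To see this, let $X$ be a maximal subset of $R$ whose points are at least $4t$ apart. By (5), for each $x\in X$ there is $x'\in C\cap B(x,t)$ with $|\varphi(x')-\varphi(x)|\ge\gamma t/2$. Since $|\varphi(x)|\le\gamma t/8$ and $\gamma\le1$, the ball $B_x=B(x',\gamma t/8)$ lies in $U_t$. It also lies in the interior of $B(x,2t)$, so the balls $B_x$ are disjoint. Because $B(x,4t)\subseteq B(x',5t)$, doubling gives $\mu(B_x)\ge\kappa\,\mu(B(x,4t))$. The balls $B(x,4t)$ cover $R$, so summing over $X$ proves the claim.

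Now let $t_j=(\gamma/8)^jD$ and $M=\lfloor\Lambda^9/\kappa\rfloor$. The layers $U_{t_0},\dots,U_{t_M}$ are disjoint. If $t_M\ge4\omega/\gamma$, their total measure would be at least $(M+1)\kappa>\Lambda^9$, which is impossible. Therefore $\omega/D>(\gamma/4)(\gamma/8)^M$. $\square$

## 5 Conclusions

On a convex body, the best connectivity radius under equal workloads is determined up to an absolute constant by $\rho_1$. Requiring convex sub-regions therefore costs only a constant factor, whatever the demand and the dimension. Least-squares partitions attain this bound, and for finitely supported demand a local search attains it in polynomial time.

We have not tried to optimize the constants, and their best values remain open. Theorems 8 and 9 concern exactly stable configurations, and we do not know whether a partition satisfying the pointwise bound can be found in polynomial time. It would also be interesting to treat regions with obstacles, where the segment used in Lemma 5 may leave the region.
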